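# The Hardness of Learning Internal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter showed that a learner with access to many related tasks can find an internal representation that serves new tasks from the same environment, and he proposed gradient descent as the way to find it. Here it is proved that, unless NP ⊆ BPP, this guarantee cannot be met in polynomial time, even very roughly.

Environments on $\mathbb R^d$ are constructed in which *two* linear features solve every task exactly. For a number $K\ge d^{1/3-\varepsilon}$, a set of $K+1$ *random* linear features, chosen without any data, is also nearly perfect. Yet it is NP-hard to find $K$ features that do noticeably better than guessing. This holds even if the features are computed by a ReLU network of any depth and any prescribed polynomial size, and each task may apply an arbitrary function to them. Efficient representation learning therefore cannot, in general, improve on random projection by a single feature.

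It is also shown that in the same environments a polynomial-time learner that forms no representation can learn new tasks from three examples.

## 1 Introduction

The case for learning a representation rests on a count of examples. In Baxter's model [3] a hypothesis has the form $g\circ f$, where the representation $f$ is shared and the output function $g$ belongs to one task. If $a$ and $b$ measure the capacities of the two parts, then $O(b)$ tasks with $O(a)$ examples each suffice to find a nearly optimal $f$. A new task then costs $O(a)$ examples. These bounds have since been extended and sharpened [1, 4, 11], but they do not say how $f$ is to be found.

Baxter's proposal was backpropagation. Efficient methods with guarantees are now known when the inputs are well conditioned [16], and it is natural to hope for a distribution-free guarantee. The hardness of training networks on one task [5] does not exclude this, because with linear features and linear threshold outputs each task is just a linear programme. Nor would a loss in width be fatal. If two features suffice, an algorithm that found $\log d$ or even $d^{0.1}$ features would retain most of the benefit.

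To my knowledge the strongest previous obstacle to this hope came from matrix completion, the special case in which the inputs are coordinate vectors. Exact completion is NP-hard at rank three [12]. Following Hardt et al. [9], Chawin and Haviv [7] proved it NP-hard to tell rank $k$ from rank $2^{(1-o(1))k/2}$, for large constant $k$ and for semidefinite or bounded completions. Guruswami, Ren and Tang [8] used moment matrices to obtain gaps for the least rank in a matrix space over a finite field. Their gap is any constant if P ≠ NP, and grows under stronger assumptions. All these results concern linear factorisations. In a different direction, Bairaktari et al. [2] constructed a class that is hard for multi-task learning, under an assumption about attribute-efficient learning.

In this paper a gap of $2$ against $d^{1/3-\varepsilon}$ is proved. It applies to deep representations, arbitrary output functions and any inverse polynomial advantage over guessing. For the environments constructed the threshold is exact, since one more feature removes the need to learn at all.

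Section 2 fixes the model and section 3 states the lower bound. Section 4 describes the environments and shows that they can be learnt without a representation. The main proofs are in the appendices.

## 2 Mathematical framework

The notation follows [3]. A *task* is a distribution $P$ on $\mathbb R^d\times\{\pm1\}$ and an *environment* is a distribution $Q$ on tasks. An *$(n,m)$-sample* consists of $m$ examples from each of $n$ tasks drawn from $Q$. Given a space $\mathcal G$ of output functions, the *true loss* of a representation $f$ is
$$
E^*_{\mathcal G}(f,Q)=\int \inf_{g\in\mathcal G}\ \Pr_{(x,y)\sim P}\{g(f(x))\ne y\}\,dQ(P).
$$
Positive results will use the small space $\mathcal G_{\rm lin}$ of signs of affine functions. Negative results will use the space $\mathcal G_{\rm all}$ of all measurable functions.

**Definition 1.** $\mathcal F(K,U)$ is the set of feedforward networks $f:\mathbb R^d\to\mathbb R^K$ with rational weights, affine output units and at most $U$ hidden ReLU or threshold units. The depth, the connections and the magnitude of the weights are unrestricted.

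Fixing which hidden units are active defines a convex set on which $f$ is affine. These sets, at most $2^U$ in number, partition $\mathbb R^d$ and will be called the *pieces* of $f$.

**Definition 2.** An *efficient learner* is a randomised algorithm that is given $d$ and $K$ and runs in time polynomial in $d$. It may request new tasks and new examples of any task. It may read any coordinate of an example to within $2^{-t}$ at a cost of $t$ steps.

## 3 Limits on efficient learning

### 3.1 Hardness when learning to learn

**Theorem 1.** *Fix $\varepsilon>0$ and an integer $C\ge1$. There is an infinite family of environments $Q$, each with an input dimension $d$ and an integer $K\ge d^{1/3-\varepsilon}$, with the following properties.*

1. *For each $Q$ there is a linear $f^*:\mathbb R^d\to\mathbb R^2$, with coefficients in $[-1,1]$, such that every task has an affine $g$ with*
$$|g(f^*(x))-y|\le 2d\,2^{-K}<1\quad\text{almost surely.}$$
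*The coefficients of $g$ have magnitude at most $2^{{\rm poly}(d)}$. In particular $E^*_{\mathcal G_{\rm lin}}(f^*,Q)=0$.*

2. *If $B$ is a $(K+1)\times d$ matrix of independent standard Gaussians, then the expectation of $E^*_{\mathcal G_{\rm lin}}(B,Q)$ is at most $3d\,2^{-K/2}$.*

3. *Let $\gamma$ be any inverse polynomial in $d$. Suppose that for every $Q$ in the family an efficient learner outputs, with probability at least $1/2$, a representation $f\in\mathcal F(K,d^C)$ with*
$$E^*_{\mathcal G_{\rm all}}(f,Q)\le \tfrac12-\gamma .$$
*Then* NP ⊆ BPP.

**Proof.** See appendix A. □

The obstacle is purely computational. By part 1 and the bounds of [1], a learner with unlimited time reaches loss $\alpha$ with two linear features from $\tilde O(d/\alpha^4)$ tasks and $O(\alpha^{-2}\ln(1/\alpha))$ examples per task. Its output space has VC dimension $3$. An efficient learner must settle for at least $K+1$ features, on which $\mathcal G_{\rm lin}$ has VC dimension at least $K+2$. The proof of part 3 applies even if the learner is handed a complete description of $Q$.

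Part 3 covers backpropagation on these networks, with any initialisation, regulariser or training loss, provided it stops in polynomial time. By part 1, the mean-squared error used in [3] has an exponentially small minimum, so the failure is not caused by a poor choice of objective.

The theorem has three limitations. The good output functions have weights with polynomially many bits, and nothing is proved for inverse polynomial margins. Sigmoid units are covered in the output functions but not in the representation. Finally, the exponent $1/3$ is not claimed to be optimal.

### 3.2 Hardness on $n$ tasks

Baxter also considers a learner that is judged only on its $n$ training tasks. If the representation could grow with $n$ it could store a separate solution for each task. Once this is excluded, the same lower bound applies.

**Corollary 2.** *Let $\ell$ and $1/\gamma$ be polynomials in $d$, and let $n\ge 2(\ell+10)/\gamma^2$ be polynomial in $d$. Unless* NP ⊆ BPP, *no efficient learner does the following for every $Q$ in theorem 1. Given $n$ tasks drawn from $Q$, it outputs with probability $2/3$ hypotheses $g_1\circ f,\dots,g_n\circ f$ of average true loss at most $1/2-\gamma$, where $f\in\mathcal F(K,d^C)$ is written in at most $\ell$ bits.*

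**Proof.** There are fewer than $2^{\ell+1}$ such $f$. By Hoeffding's inequality, outside an event of probability $2^{\ell+1}e^{-n\gamma^2/2}<1/6$, each has $E^*_{\mathcal G_{\rm all}}(f,Q)$ at most $\gamma/2$ above its best average true loss on the $n$ tasks. Apply part 3 with $\gamma/2$. □

## 4 Example: Two hidden features

The starting point is *positive one-in-three satisfiability*. An instance is a list of triples from $\{1,\dots,D\}$, and the question is whether some $\beta\in\{0,1\}^D$ has $\beta_i+\beta_j+\beta_k=1$ for every triple. This is NP-complete [15]. By adding unused variables, $D$ may be assumed large.

The following lemma turns an instance into a space of matrices. It bounds a singular value, rather than the rank, because a learner needs only an approximate solution. Write $\sigma_r$ for the $r$th largest singular value.

**Lemma 3.** *From an instance and an integer $K\ge1$ one can compute, in time polynomial in $D$ and $K$, a rational $\eta\in(0,1)$ and rational equations for a linear space $\mathcal S$ of real $N_1\times N_2$ matrices. Here $K^2\le N_1=O(D^8K^2)$ and $K\le N_2=O(D^2K)$, and:*

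- *if the instance is satisfiable, $\mathcal S$ contains a matrix $ab^T$ with $a_1=b_1=1$ and all entries of $a,b$ in $[-1,1]$;*
- *if it is not, every $X\in\mathcal S$ with $X_{11}=1$ and all entries in $[-4^K,4^K]$ has $\sigma_{K+1}(X)\ge\eta$.*

**Proof.** See appendix B. □

Take $K=D^c$ and identify $\mathbb R^d$ with $\mathbb R^{N_1\times N_2}\times\mathbb R^{N_1}$. Then $K^3\le d=O(D^{10}K^3)$, so $K\ge d^{1/3-\varepsilon}$ if the constant $c$ is large enough. Put
$$
\kappa=2^{-K},\qquad H=\left(\frac{48\cdot4^Kd^2}{\eta}\right)^{K},\qquad 
\rho=\frac{2^{-K-d^C}}{2d^2},\qquad \lambda=\frac{\rho}{2dH}.
$$
All four numbers have polynomially many bits. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Let $e=(\Pi E,0)$, where $E$ is the matrix whose only non-zero entry is $E_{11}=1$.

A task is generated by choosing, independently and uniformly,
$$
o\in[0,1]^d,\qquad q\in[-1,1]^{N_2},\qquad \xi_1,\dots,\xi_K\in[-1,1]^{N_1}.
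$$
These determine vectors $u_j=(\Pi(\xi_jq^T),-\xi_j)$ and a $d\times(K+d)$ matrix
$$
A=[\,Hu_1,\ \dots,\ Hu_K,\ \kappa I_d\,].
$$
An example of the task is generated by choosing $y\in\{\pm1\}$ and $t\in[-1,1]^{K+d}$, independently and uniformly, and setting
$$
x=o+\lambda\,(ye+At). \tag{1}
$$
This defines an environment for every instance. The family in theorem 1 consists of those arising from satisfiable instances. Since $\|e\|\le1$ and $\|u_j\|\le\sqrt d$, each task lies in the cube $o+[-\rho,\rho]^d$.

To see why the construction works, observe that the two classes of a task are thin parallel sheets spanned by $u_1,\dots,u_K$. A separating normal must be almost orthogonal to these vectors. For $v=(W,\psi)$ and $X=\Pi W$,
$$
v\cdot e=X_{11},\qquad v\cdot u_j=\xi_j\cdot(Xq-\psi). \tag{2}
$$
If $X$ has rank one then $Xq$ stays on a fixed line, so the normals $(X,Xq)$ of all tasks lie in one plane. If every admissible $X$ has large rank, a random task imposes $K$ effectively independent conditions on $v$. After normalisation, $K$ linear features offer only $K-1$ degrees of freedom. Nonlinear features do not help, because a task almost always lies inside a single piece of the network.

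### 4.1 Learning to learn without a representation

It is argued in [3] that the ability to learn from very few examples points to a representation with a small output space. In these environments such a representation exists, but the ability can be acquired without finding it.

**Theorem 4.** *Fix $\alpha>0$. For every $Q$ in theorem 1 with $d$ large, an efficient learner that sees an $(n,4)$-sample with $n={\rm poly}(d)$ outputs, with probability at least $0.9$, a polynomial-time rule with the following property. Given two positive examples and one negative example of a new task from $Q$, the rule misclassifies a fresh example of that task with probability at most $\alpha$.*

**Proof.** See appendix A. □

Thus, unless NP ⊆ BPP, efficient learning to learn is strictly more powerful than efficient learning of a narrow piecewise linear representation.

## A Proofs of theorems 1 and 4

### A.1 Parts 1 and 2 of theorem 1

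With $a,b$ from lemma 3, let
$$
f^*(x)=\big((ab^T,0)\cdot x,\ (0,a)\cdot x\big),\qquad v^*=(ab^T,(b\cdot q)a).
$$
By (2), $v^*\cdot e=1$ and $v^*\cdot u_j=0$. Also $\|v^*\|_1\le2d$. So $v^*\cdot(x-o)/\lambda$ differs from $y$ by at most $2d\kappa$, and it is an affine function of $f^*(x)$. This proves part 1.

For part 2 fix a task and let $V$ be the orthogonal complement of $u_1,\dots,u_K$. Since $v^*\in V$, the projection of $e$ on $V$ has length at least $1/(2d)$. Choose a unit vector $w\in\mathbb R^{K+1}$ orthogonal to $Bu_1,\dots,Bu_K$, as a function of those vectors. They are independent of the restriction of $B$ to $V$, so $v=B^Tw$ is a standard Gaussian vector in $V$. Hence
$$
\Pr\{|v\cdot e|\le\sqrt\kappa\}\le2d\sqrt\kappa,\qquad 
\Pr\{\kappa\|v\|_1\ge\sqrt\kappa\}\le d\sqrt\kappa .
$$
Outside these events, (1) shows that a threshold on $v\cdot x=w\cdot Bx$ classifies the task without error. □

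### A.2 Part 3 of theorem 1

For a task and a $K\times d$ matrix $J$, define
$$
\omega(J)=\min\{\|c\|:JAc=Je\}=\sup_v\frac{|v\cdot e|}{\|A^Tv\|}, \tag{3}
$$
where $v$ ranges over the non-zero vectors in the row space of $J$, and $\omega(0)=0$. To see the equality, note that $A^T$ is injective and that $JAc=Je$ says that $c$ represents the functional $A^Tv\mapsto v\cdot e$.

Call a task *flat* for $f$ if its cube lies in one piece of $f$. In that case $J$ will denote the linear part of $f$ on that piece. Both flatness and $J$ depend only on $f$ and $o$.

**Lemma 5.** *Let $f\in\mathcal F(K,d^C)$. A random task is flat with probability at least $1-\kappa$. On a flat task every output function has loss at least $1/2-\sqrt d\,\omega(J)$.*

**Proof.** If a convex piece contains the $2d$ points obtained by moving $o$ a distance $d\rho$ along a coordinate direction, then it contains the cube. Fix one of these directions. On each line parallel to it, the points of the piece that leave the piece under this move form a set of length at most $d\rho$. So each piece contributes probability at most $2d^2\rho$ of a non-flat task, and the total is at most $\kappa$.

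On a flat task, let $c$ attain the minimum in (3). Then
$$f(x)=f(o)+\lambda JA(t+yc).$$
The total variation distance between $t+c$ and $t-c$ is at most $\|c\|_1\le\sqrt{2d}\,\omega(J)$. Any test between two equally likely distributions at distance $\delta$ errs with probability at least $(1-\delta)/2$. □

**Lemma 6.** *Let $M$ have $N\le d$ columns and $\sigma_r(M)\ge\sigma>0$. If $q$ is uniform on $[-1,1]^N$, then for all $\psi$ and $s>0$,*
$$\Pr\{\|Mq-\psi\|\le s\}\le(\sqrt d\,s/\sigma)^r.$$

**Proof.** Let the rows of $V$ be the first $r$ right singular vectors. The event confines $Vq$ to a ball of radius $s/\sigma$. By the Cauchy–Binet formula, some $r\times r$ minor of $V$ has magnitude at least $d^{-r/2}$. Given the other coordinates of $q$, the $r$ corresponding coordinates are confined to a set of volume at most $d^{r/2}(2s/\sigma)^r$. Their density is $2^{-r}$. □

**Lemma 7.** *If the instance is unsatisfiable, then for every fixed $K\times d$ matrix $J$, a random task has $\omega(J)\ge\kappa$ with probability at most $\kappa$.*

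**Proof.** Put $R=4^K$ and $s=2^K/H$. Let $\mathcal V$ be the set of $v$ in the row space of $J$ with $v\cdot e=1$ and $\|v\|\le R$. If $\omega(J)\ge\kappa$, then (3) gives a $v$ in the row space with $v\cdot e=1$ and $\|A^Tv\|\le2^K$. This $v$ lies in $\mathcal V$ and has $|v\cdot u_j|\le s$ for all $j$.

The set $\mathcal V$ does not depend on the task and has dimension at most $K-1$. It therefore contains an $s$-net of size at most $(3R/s)^{K-1}$. Some net point then satisfies
$$
|v\cdot u_j|\le2\sqrt d\,s\qquad(1\le j\le K). \tag{4}
$$

Fix a net point $v=(W,\psi)$. The matrix $X=\Pi W$ has $X_{11}=1$ and entries bounded by $R$, so $\sigma_{K+1}(X)\ge\eta$ by lemma 3. Let $Z=\|Xq-\psi\|$. Lemma 6 gives $\Pr\{Z\le z\}\le(\sqrt d\,z/\eta)^{K+1}$, and integrating this bound gives
$$
\mathbb E\,Z^{-K}\le(K+1)(\sqrt d/\eta)^K .
$$
Given $q$, the $K$ events in (4) are independent. By (2) and lemma 6 with $r=1$, each has probability at most $2ds/Z$. Summing over the net bounds the required probability by
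$$
\Big(\frac{3R}s\Big)^{K-1}(K+1)\Big(\frac{2d^{3/2}s}{\eta}\Big)^K
\le s\Big(\frac{12Rd^2}\eta\Big)^K=\kappa.\qquad\square
$$

Now suppose that the learner of part 3 exists. Given any instance, run the learner on the corresponding environment. This takes polynomial time, because the digits of the uniform variables can be generated as they are needed. Reject if the learner exceeds its time bound or fails to output a network $f\in\mathcal F(K,d^C)$.

Otherwise perform $\lceil10/\gamma\rceil$ independent trials. In each trial:

1. Draw a fresh task and round its parameters, so that $o$ moves by at most $\rho$ and $A$ moves by at most $\kappa/4$ in operator norm.
2. Compute the linear part of $f$ on the piece containing the rounded $o$.
3. Compute the square of the corresponding value $\tilde\omega$ of (3), by rational linear algebra.

Accept if $\tilde\omega\ge2\kappa$ in some trial. Since $\|A^Tv\|\ge\kappa\|v\|$, on a flat task we have $\frac45\omega\le\tilde\omega\le\frac43\omega$.

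Suppose the instance is unsatisfiable. Conditioning on $f$ and $o$ fixes $J$ and leaves $q,\xi_1,\dots,\xi_K$ uniform. By lemmas 5 and 7 each trial accepts with probability at most $2\kappa$. The total acceptance probability is therefore $o(1)$.

Suppose the instance is satisfiable. With probability at least $1/2$ the loss of $f$ is at most $1/2-\gamma$. Let $p$ be the probability that a task is flat and has $\omega\ge3\kappa$. Lemma 5 gives
$$
\tfrac12-\gamma\ \ge\ \tfrac12-3\sqrt d\,\kappa-\kappa-p,
$$
so $p\ge\gamma/2$ for large $d$. Every such task causes acceptance. The total acceptance probability is thus at least $(1-e^{-5})/2$, and repetition gives a BPP algorithm for an NP-complete problem. □

### A.3 Proof of theorem 4

The method is linearisation, a standard attack on low-rank problems (see for example [10]). Write $[w,w']=\det(f^*(w),f^*(w'))$. For positive examples $x_1,x_2$, a negative example $x_3$ and a test example $(x,y)$, put
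$$
\Psi=[x_2-x_1,\ 2x-x_1-x_3]\cdot[x_2-x_1,\ x_1-x_3].
$$
This is a polynomial of degree four in $(x_1,x_2,x_3,x)$, and it does not depend on the task.

Fix a task and use the coordinates $w^{(1)}=v^*\cdot w/\lambda$ and $w^{(2)}=(0,a)\cdot w/\lambda$. With $h=x_2-x_1$,
$$
[h,w]=-\lambda^2h^{(2)}\Big(w^{(1)}-\frac{h^{(1)}}{h^{(2)}}\,w^{(2)}\Big).
$$
By A.1, $|h^{(1)}|\le4d\kappa$. Also $(x-o)^{(2)}=c\cdot t$, where $c=A^T(0,a)$ and $\|c\|_\infty\ge\kappa$. Hence $|h^{(2)}|\ge\sqrt\kappa\,\|c\|_\infty$ with probability at least $1-\sqrt\kappa$.

Both vectors $w$ occurring in $\Psi$ have $|w^{(2)}|\le8d\|c\|_\infty$, so on this event the second term in the bracket has magnitude at most $32d^2\sqrt\kappa$. The first term is within $8d\kappa$ of $2y$ for one vector, and of $2$ for the other. For large $d$ it follows that
$$
\Pr\{y\Psi\ge\lambda^4\kappa^3\}\ge1-\sqrt\kappa .
$$
The sign of $\Psi$ therefore survives rounding the inputs to polynomially many bits.

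The learner keeps the training tasks whose first three labels are $+,+,-$, about one eighth of the total. With probability $1-o(1)$, the sign of $\Psi$ gives the fourth label in all of them. Linear programming then finds some polynomial of degree at most four with the same property.

Signs of such polynomials have VC dimension $O(d^4)$. By [6], $O(d^4\alpha^{-1}\ln(2/\alpha))$ retained tasks ensure, with probability $0.95$, that every consistent polynomial has error at most $\alpha$. □

## B Proof of lemma 3

The encoding of assignments by primes is Plaisted's [14], used here in its Chebyshev form (see [13]). The link between low-rank Hankel matrices and recurrences goes back to Prony and Kronecker. Moment matrices are used for rank hardness in [8]. I also recall, but have not been able to check, that power sums and Hankel matrices underlie a 2026 OpenAI proof of hardness for the closest vector problem.

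Notation in this appendix is local. For a polynomial or power series, $\|g\|$ is the sum of the magnitudes of its coefficients. This norm is submultiplicative.

### B.1 A tree of polynomials

Assume $D\ge16$. Let $p_1<\dots<p_D=p$ be the first $D$ primes, so that $p\le D^2$. The Chebyshev polynomials satisfy $T_k(\cos\theta)=\cos k\theta$ and $\|T_k\|\le3^k$.

Form a tree by attaching $D$ paths, each of $D+1$ nodes, to a root $0$. Each non-root node $\tau$ has a parent $\tau^-$ and a polynomial $\pi_\tau$. Along path $i$ these polynomials are, in order,
$$
T_{p_j}\ \ (j\ne i),\qquad \frac1{p_i}\sum_{k=0}^{p_i-1}T_k,\qquad w^2-w .
$$
All have degree at most $p$ and norm at most $3^p$. Define $r_0(z)=z$ and $r_\tau=\pi_\tau\circ r_{\tau^-}$. If $\beta_i$ denotes the value at the next to last node of path $i$, the value at its last node is $\beta_i^2-\beta_i$.

Consider the *equations* $\beta_i^2-\beta_i=0$ for each $i$, and $\beta_i+\beta_j+\beta_k-1=0$ for each triple. Each can be written as
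$$
\sum_\tau\ell_\tau(r_\tau(z))=0,\qquad \deg\ell_\tau\le1,\quad\sum_\tau\|\ell_\tau\|\le4 .
$$

If $\beta$ is a satisfying assignment, choose an integer $k$ with $k\equiv1-\beta_i\pmod{p_i}$ for all $i$, and let $z=\cos(2\pi k/p_1\cdots p_D)$. After $D-1$ steps, path $i$ reaches $\cos(2\pi k/p_i)$, and the next step gives $\beta_i$. So all equations hold at $z$, and every $r_\tau(z)$ lies in $[-1,1]$.

Conversely, suppose all equations hold to within $1/20$ at some complex $z$. Then each $\beta_i$ is within $1/10$ of $0$ or $1$, and rounding gives a satisfying assignment.

### B.2 The matrix space

Put $\Delta=pK$, $L=60D^2\Delta$ and $\eta=2^{-L}$. A *table* consists of real linear functionals $\varphi_{\tau,i}$ on the polynomials of degree at most $L+K$, one for each node $\tau$ and each $0\le i\le\Delta$, such that:

- (T1) $\varphi_{0,i}(w^j)$ depends only on $i+j$;
- (T2) $\varphi_{\tau,i}(g)=\varphi_{\tau^-,i}(g\circ\pi_\tau)$ whenever $\deg g\le K$;
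- (T3) $\sum_\tau\varphi_{\tau,i}(\ell_\tau)=0$ for every equation and every $i$.

Let $X_\tau$ be the matrix with entry $\varphi_{\tau,i}(w^{j+k})$ in row $(i,j)$ and column $k$, where $0\le i\le\Delta$, $0\le j\le L$ and $0\le k\le K$. Let $\mathcal S$ consist of the block matrices whose diagonal blocks are the $X_\tau$ of some table, the other blocks being arbitrary. Order the indices so that $X_{11}=\varphi_{0,0}(1)$. The size and time bounds of lemma 3 are immediate.

For a satisfiable instance take $z$ as above and $\varphi_{\tau,i}(g)=z^ig(r_\tau(z))$. This is a table. Hence $\mathcal S$ contains $ab^T$, where
$$a_{(\tau,i,j)}=z^ir_\tau(z)^j,\qquad b_{(\tau,k)}=r_\tau(z)^k.$$

### B.3 Unsatisfiable instances

Suppose the instance is unsatisfiable, but some $X\in\mathcal S$ has $X_{11}=1$, entries bounded by $4^K$, and $\sigma_{K+1}(X)<\eta$. Then $\sigma_{K+1}(X_\tau)<\eta$ for every $\tau$. A singular vector, rescaled, gives a polynomial $a_\tau$ of degree at most $K$ with $\|a_\tau\|=1$ and
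$$
|\varphi_{\tau,i}(w^ja_\tau)|\le\eta\qquad(i\le\Delta,\ j\le L). \tag{5}
$$
The plan is to pull these relations back to the root. This gives polynomials that nearly annihilate the root functional but have no approximate common zero, which forces $X_{11}$ to be small. Put
$$
\Gamma=64^\Delta,\qquad\Lambda=\Gamma^{D+3},\qquad\theta=\Lambda(2/3)^L,\qquad\delta=\Lambda^{-D-3}.
$$

**Step 1: removing large roots.** Write $a_\tau=M_\tau c$, where $M_\tau$ is monic and has exactly the roots of modulus at most $2$. Then $c=c_0\prod(1-w/\zeta)$ with every $|\zeta|>2$. From $1=\|a_\tau\|\le3^K|c_0|$ we get $|1/c|\le12^K$ on $|w|=3/2$. The $j$th Taylor coefficient of $1/c$ is therefore at most $12^K(2/3)^j$ in magnitude.

Let $S$ be the Taylor polynomial of $1/c$ of degree $L-\Delta$. For $\deg g\le\Delta$,
$$
gM_\tau=a_\tau gS+a_\tau g\,(1/c-S).
$$
By (5), the value of $\varphi_{\tau,i}$ on the first term has magnitude at most $3\cdot12^K\eta\|g\|$. The second term is a polynomial of degree at most $L+K$, being a difference of two such polynomials. Its norm is at most $2\cdot12^K(2/3)^{L-\Delta}\|g\|$. Since $|\varphi_{\tau,i}(w^j)|\le4^K$ for all $j\le L+K$,
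$$
|\varphi_{\tau,i}(gM_\tau)|\le\theta\|g\|\qquad(\deg g\le\Delta). \tag{6}
$$

**Step 2: pulling back.** For $\deg g\le\Delta$, divide to get $g=g_1M_\tau+g_2$ with $\deg g_2<\deg M_\tau$. The quotient of $w^n$ by $M_\tau$ has as coefficients the complete symmetric functions of the roots. The one of degree $j$ has at most $2^n$ terms, each of modulus at most $2^j$. It follows that
$$
\|g_1\|\le2\cdot4^\Delta\|g\|,\qquad 
\|g_2\|\le3\cdot12^\Delta\|g\|,\qquad
\|g_2\circ\pi_\tau\|\le3\cdot36^\Delta\|g\|,
$$
and all three bounds are at most $\Gamma\|g\|$.

Define $\Phi_0g=g$ and $\Phi_\tau g=\Phi_{\tau^-}(g_2\circ\pi_\tau)$. Then $\Phi_\tau g$ has degree at most $\Delta$ and norm at most $\Gamma^{D+1}\|g\|$.

Suppose that functionals $\chi_\nu$, one for each node $\nu$ on the path from the root to $\tau$, obey rule (T2) and satisfy $|\chi_\nu(gM_\nu)|\le t\|g\|$ for $\deg g\le\Delta$. Since
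$$\chi_\tau(g)=\chi_\tau(g_1M_\tau)+\chi_{\tau^-}(g_2\circ\pi_\tau),$$
induction on the depth gives
$$
|\chi_\tau(g)-\chi_0(\Phi_\tau g)|\le(\Gamma+\dots+\Gamma^{D+1})\,t\|g\|\le2\Gamma^{D+1}t\|g\|. \tag{7}
$$

Let $\mathcal E$ consist of the following polynomials:

- $M_0$;
- $\Phi_{\tau^-}(M_\tau\circ\pi_\tau)$ for each non-root $\tau$;
- $\sum_\tau\Phi_\tau\ell_\tau$ for each equation.

By (T1) there is a functional $\mu$ with $\mu(z^{i+j})=\varphi_{0,i}(w^j)$, and $\mu(1)=1$. Note that $\|M_\tau\circ\pi_\tau\|\le\Gamma$. Apply (7) to $\chi_\nu=\varphi_{\nu,i}$ with $t=\theta$, and use (T2), (T3) and (6). This shows that every $F\in\mathcal E$ satisfies
$$
\deg F\le\Delta,\qquad\|F\|\le\Lambda,\qquad|\mu(z^iF)|\le\Lambda\theta\quad(i\le\Delta). \tag{8}
$$

**Step 3: no approximate common zero.** We claim that for every $\zeta\in\mathbb C$ some $F\in\mathcal E$ has $|F(\zeta)|>\delta$. Suppose this fails at $\zeta$. We show by induction on the depth $h$ of $\tau$ that
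$$
|M_\tau(r_\tau(\zeta))|\le\Lambda^h\delta .
$$
At the root this holds because $M_0\in\mathcal E$.

For the inductive step, every proper ancestor $\nu$ of $\tau$ has $|M_\nu(r_\nu(\zeta))|\le\Lambda^{h-1}\delta<1$. As $M_\nu$ is monic with roots of modulus at most $2$, this implies $|r_\nu(\zeta)|\le3$. So (7) applies at $\tau^-$ to the evaluations $\chi_\nu(g)=g(r_\nu(\zeta))$, with $t=3^\Delta\Lambda^{h-1}\delta$. Taking $g=M_\tau\circ\pi_\tau$ gives
$$
|M_\tau(r_\tau(\zeta))|\le\delta+2\Gamma^{D+2}3^\Delta\Lambda^{h-1}\delta\le\Lambda^h\delta .
$$
Now (7) applies at every node with $t=3^\Delta\Lambda^{D+1}\delta$. Using it on the $\ell_\tau$ shows that every equation holds at $\zeta$ to within $\Lambda^{D+2}\delta<1/20$. By B.1 the instance is satisfiable, a contradiction.

**Step 4: a contour integral.** Extend $\mu$ to complex coefficients. For $F\in\mathcal E$ put
$$
F_\zeta(z)=\frac{F(\zeta)-F(z)}{\zeta-z},\qquad \hat F(\zeta)=\mu(F_\zeta).
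$$
Thus $\hat F$ is a polynomial. For $F,G\in\mathcal E$, direct expansion gives
$$
\hat F(\zeta)G(\zeta)-\hat G(\zeta)F(\zeta)=\mu(GF_\zeta-FG_\zeta). \tag{9}
$$
Let $\Omega$ be the square $|{\rm Re}\,\zeta|,|{\rm Im}\,\zeta|\le3$. On $\Omega$ both $\|F_\zeta\|$ and $|F'(\zeta)|$ are at most $\Delta5^\Delta\Lambda\le\Lambda^2$. By (8), the quantity (9) has modulus at most $2\Lambda^3\theta$ there.

Cut $\Omega$ into $N^2$ equal squares, where $N=18\Lambda^2/\delta$. By step 3 and the bound on $F'$, each small square has an $F\in\mathcal E$ with $|F|\ge\delta/2$ throughout it. By Cauchy's theorem, the integral of $\hat F/F$ around that square is zero.

Add these integrals. On an interior edge the two integrands have opposite orientations, and by (9) they differ by at most $8\Lambda^3\theta/\delta^2$. On the boundary of $\Omega$ we have $|M_0|\ge1$, so the integrand differs from $\hat M_0/M_0$ by no more than the same amount. The edges have total length at most $24N$. Hence
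$$
\left|\oint_{\partial\Omega}\frac{\hat M_0}{M_0}\,d\zeta\right|
\le\frac{3456\,\Lambda^5\theta}{\delta^3}
\le\Lambda^{3D+16}(2/3)^L<1 .
$$
The last inequality holds because $\log_2\Lambda^{3D+16}\le29D^2\Delta$, while $L\log_2(3/2)\ge35D^2\Delta$.

On the other hand, $M_0\ne1$, since otherwise (6) would give $1=\mu(1)\le\theta<1$. So $\hat M_0$ has degree one less than $M_0$ and leading coefficient $\mu(1)=1$. All roots of $M_0$ lie inside $\Omega$, so the integral equals $2\pi i$. This contradiction proves lemma 3. □
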